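\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}[Theorem]{Fact}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\name}{\texttt{FedCore}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}

\title{A Short Mean--Variance Proof of the Convergence of FedCore}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\name{} is a federated learning algorithm in which slow clients train on small weighted subsets of their data, called coresets. For smooth, strongly convex losses, Guo et al.\ bound its error after $R$ rounds by $\Oc(\epsilon)+\Oc(1/R)$, where $\epsilon$ is the error of the coreset gradients. We give a short, self-contained proof of this theorem, including its explicit constants. The proof follows one quantity, the mean squared distance of the clients' own models to the optimum. A gradient-step contraction and the bias--variance identity give its recursion, and a one-line induction finishes the argument. The same proof removes the heterogeneity constant and improves the error floor to the sharp $\Oc(\epsilon^2)$.
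\end{abstract}

\section{Introduction}\label{sec:intro}

In synchronous federated learning, a round lasts as long as its slowest participant needs. The \name{} algorithm of Guo et al.~\cite{fedcore} shortens the round by letting slow clients compute gradients on coresets. These gradients are biased. The main theorem of \cite{fedcore} (Theorem~5.1, stated in full as Theorem~A.7) says that a bias of size $\epsilon$ adds only $\Oc(\epsilon)$ to the usual $\Oc(1/R)$ error of federated averaging.

\paragraph{Motivations.}
The original proof follows Li et al.~\cite{li} in tracking the distance from the \emph{average} of the client models to the optimum. Gradients, however, are evaluated at the individual models. Much of the work goes into moving estimates between these points. This produces differences of loss values, a heterogeneity constant $\Gamma$, and cross terms involving the bias, each of which needs its own bound. Two \textbf{questions} arise:
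\begin{enumerate}[leftmargin=*,label=(\textbf{Q\arabic*})]
\item Can the transfer from local models to their average be avoided?
\item Can one estimate account for both client drift and client sampling?
\end{enumerate}

\paragraph{Methods and Results.}
We track the average of the squared distances, $\Phi_t=\sum_i p^i\|w_t^i-w_*\|^2$. A gradient step is a contraction, and the clients' gradients at $w_*$ average to zero. Hence the \emph{mean} of the new models is controlled directly by $\Phi_t$, with the bias entering through the triangle inequality (\textbf{Q1}). The rest of $\Phi_{t+1}$ is the \emph{variance} of the new models. It is small because all clients began the round at one point, and aggregating $K$ sampled clients divides it by $K$ (\textbf{Q2}). Our \textbf{contributions} are:
\begin{enumerate}[leftmargin=*,label=(\textbf{\arabic*})]
\item A proof of the full theorem, with the original learning rates and constants no larger than the original ones. It rests on two lemmas of a few lines each and borrows no lemma from the federated learning literature.
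\item A sharper conclusion from the same argument: $\Gamma$ disappears, and the error floor is quadratic in $\epsilon$.
\end{enumerate}

Section~\ref{sec:related} credits earlier work, Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:analysis} states the result, and Section~\ref{sec:conclusion} closes. Appendix~\ref{app} contains the whole proof.

\section{Related Works}\label{sec:related}

\paragraph{Coresets and Biased Gradients.}
Mirzasoleiman et al.~\cite{craig} analyze gradient-matching coresets on a single machine. For stochastic gradient descent, an error floor quadratic in the bias is known, as is its tightness~\cite{ajalloeian}. Schmidt et al.~\cite{schmidt} analyze inexact proximal gradient steps by contraction. Our Lemma~\ref{lem:mean} is a one-step estimate of that kind, with averaging as the proximal map. This view of averaging is used, for example, in~\cite{proxskip}.

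\paragraph{Convergence Proofs in Federated Learning.}
We know of no second proof of the \name{} theorem. The closest arguments for federated averaging fall into three groups.

1) \textit{Averaged-iterate proofs}~\cite{stich,li} expand the squared distance of the average model to $w_*$. Karimireddy et al.~\cite{scaffold} shorten the transfer step with a perturbed strong convexity inequality, and Qu et al.~\cite{qu} obtain a recursion without $\Gamma$. Both assume unbiased gradients, and both prove a linear speedup in the number of clients, which neither \cite{fedcore} nor this paper claims. Adapted to coresets, this route still needs a transfer inequality, a bound on the squared gradient and a bound on the bias cross term, besides the drift and sampling terms.

2) \textit{Fixed-point proofs}~\cite{malinovsky,mangold,larsson} use the same contraction as we do. They show convergence to or near a fixed point that depends on the step size, and then separately bound its distance from $w_*$. For a method with random communication times, Malinovsky et al.~\cite{malinovsky} also use a potential that adds a step-size-dependent multiple of the client variance to the squared error of the mean. Our $\Phi_t$ has the same two terms with equal weights.

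3) \textit{Client-by-client proofs}, such as that of Rahimi and Kalogerias~\cite{rahimi}, sum a one-step bound along each client's path. Their result is a rate of $\Oc(1/\sqrt R)$ for convex, possibly nonsmooth losses.

Our bound on a client's movement within a round and our final induction are the standard ones, as used in~\cite{li,fedcore}. What we add is the observation that contraction and the bias--variance identity close the recursion for $\Phi_t$ by themselves. No transfer inequality, cross-term estimate or auxiliary fixed point is needed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Federated Learning Setup}
Client $i\in U=\{1,\dots,n\}$ holds $m^i$ samples with losses $\Lc^i_j:\mathbb{R}^d\to\mathbb{R}$, and has weight $p^i=m^i/\sum_k m^k$. Put
\[
\Lc^i=\frac1{m^i}\sum_{j=1}^{m^i}\Lc^i_j,\qquad
\Lc=\sum_{i\in U}p^i\Lc^i,\qquad
w_*=\operatorname*{argmin}_{w\in\mathbb{R}^d}\Lc(w).
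\]
As in the analysis of~\cite{fedcore}, the problem is unconstrained and an epoch is one gradient step. In each of $R$ rounds, $K$ sampled clients run $E$ epochs from the server's model, and the server averages their results. The last average is the output $w_{\rm out}$.

\subsection{Coreset Gradients}
A coreset for client $i$ is a subset $S^i$ of its samples with weights $\delta^i_j$. A slow client replaces $\nabla\Lc^i$ by $\frac1{m^i}\sum_{j\in S^i}\delta^i_j\nabla\Lc^i_j$. The coreset may be random and may change between rounds. The way it is constructed plays no role in the theorem.

\section{Convergence Analysis}\label{sec:analysis}

\begin{Theorem}\label{thm:main}
Let each $\Lc^i$ be $L$-smooth and $\mu$-strongly convex. Suppose that, along the run, each gradient used is within $\epsilon$ of the client's full gradient, and both have norm at most $D$. Let clients be drawn independently with probabilities $p^i$, and set
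\begin{equation}\label{eq:rate}
\eta_t=\frac{2}{\mu(t+\beta)},\qquad \beta=\max\{E,\,8L/\mu\}.
\end{equation}
If the initial model has a finite second moment, then
\[
\E\bigl[\Lc(w_{\rm out})-\Lc(w_*)\bigr]\le \frac{L}{2\mu^2}\min\{\epsilon^2,\,2\epsilon D\}+\Oc(1/R).
\]
In particular, the error is $\Oc(\epsilon)+\Oc(1/R)$.
\end{Theorem}

Theorem~\ref{thm:full} gives the explicit constants, and Remark~\ref{rem:D} shows that the bound $D$ need not be assumed. The schedule \eqref{eq:rate} is the one specified in \cite[Theorem~A.7]{fedcore}, which the main text of that paper abbreviates as $\Omega(1/t)$.

The floor $L\epsilon^2/(2\mu^2)$ is attained. Take one client with the two sample losses $\frac\mu2(w\pm\epsilon/\mu)^2$ on $\mathbb{R}$, so that $L=\mu$ and $w_*=0$. In every epoch, use the sample with the minus sign, with weight $2$. The coreset gradient is $\mu w-\epsilon$, so a run started at $\epsilon/\mu$ stays there, with excess loss $\epsilon^2/(2\mu)$.

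\section{Concluding Remarks}\label{sec:conclusion}

Once the error is measured at the clients' own models, the convergence of \name{} splits into a statement about a mean and a statement about a variance. Curvature and coreset bias enter only the first. Local epochs and client sampling enter only the second. The proof applies unchanged to any other source of uniformly bounded gradient error.

\appendix
\section{Convergence Analysis Proof}\label{app}

\subsection{Problem Settings and Notations}

As in~\cite{li,fedcore}, we let every client train and postpone the selection to the end of the round. Unselected models are discarded, so the law of the output is unchanged. Starting from $w^i_0=w_0$, the iteration is
\begin{equation}\label{eq:update}
v^i_{t+1}=w^i_t-\eta_t g^i_t,\qquad
w^i_{t+1}=
\begin{cases}
v^i_{t+1}, & E\nmid t+1,\\[2pt]
\frac1K\sum_{j\in U_t}v^j_{t+1}, & E\mid t+1.
\end{cases}
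\end{equation}
Here $g^i_t$ is the gradient that client $i$ uses, from its coreset or its full data, and $U_t$ lists the selected clients with multiplicity. Write
\[
G^i_t=\nabla\Lc^i(w^i_t),\qquad
\overline v_{t+1}=\sum_i p^i v^i_{t+1},\qquad
\Phi_t=\sum_i p^i\|w^i_t-w_*\|^2 .
\]
Then $\Phi_0=\|w_0-w_*\|^2$ and $\Phi_{ER}=\|w_{\rm out}-w_*\|^2$. Expectations cover initialization, coresets and client selection, and we take $\E\Phi_0<\infty$.

\subsection{Assumptions}

\begin{Assumption}[Smoothness and strong convexity]\label{as:curv}
Each $f=\Lc^i$ is differentiable and, with $0<\mu\le L$, satisfies for all $x,y$
\begin{equation}\label{eq:curv}
\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .
\end{equation}
\end{Assumption}

\begin{Assumption}[Coreset accuracy]\label{as:eps}
Almost surely, $\|g^i_t-G^i_t\|\le\epsilon$ for all $i,t$.
\end{Assumption}

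\begin{Assumption}[Gradient bound]\label{as:D}
Almost surely, $\|g^i_t\|\le D$ and $\|G^i_t\|\le D$ for all $i,t$.
\end{Assumption}

\begin{Assumption}[Sampling]\label{as:sample}
Given everything computed before an aggregation, $U_t$ consists of $K$ independent draws from $(p^i)_{i\in U}$.
\end{Assumption}

\paragraph{Comments on Assumptions.}
These are Assumptions A.1--A.4 and A.6 of~\cite{fedcore}. The remaining one there, $\Lc(w_*)-\sum_i p^i\min\Lc^i\le\Gamma$ for some $\Gamma>0$, is not needed.

\subsection{Proofs of Main Results}

The following is Theorem~\ref{thm:main} with its constants written out.

\begin{Theorem}\label{thm:full}
Let Assumptions \ref{as:curv}--\ref{as:sample} hold, and use the learning rates \eqref{eq:rate}. Put
\[
C=4D^2\max\Bigl\{(E-1)^2,\ \frac{E^2}{K}\Bigr\},\qquad
B=\max\Bigl\{\beta\,\E\|w_0-w_*\|^2,\ \frac{4C}{\mu^2}\Bigr\}.
\]
Then
\begin{equation}\label{eq:result}
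\frac2L\,\E\bigl[\Lc(w_{\rm out})-\Lc(w_*)\bigr]\le
\E\|w_{\rm out}-w_*\|^2\le\frac{\min\{\epsilon^2,2\epsilon D\}}{\mu^2}+\frac{B}{ER+\beta}.
\end{equation}
\end{Theorem}

In \cite[Theorem~A.7]{fedcore} the right-hand side is $A_1+A_2/(ER+\beta)$. There $A_1=2\epsilon D/\mu^2$, and $A_2$ is our $B$ with $C$ replaced by the larger number
\[
\frac{4E^2D^2}{K}+8(E-1)^2D^2+6L\Gamma+\epsilon^2+2\epsilon D .
\]
So \eqref{eq:result} implies that theorem term by term, for all values of the parameters.

We use two lemmas. Both hold under the hypotheses of Theorem~\ref{thm:full} and are proved in Appendix~\ref{app:lemmas}.

\begin{Lemma}[Mean]\label{lem:mean}
Almost surely, $\|\overline v_{t+1}-w_*\|^2\le(1-\eta_t\mu)\,\Phi_t+\eta_t\mu\,(\epsilon/\mu)^2$.
\end{Lemma}

\begin{Lemma}[Variance]\label{lem:var}
$\E\Phi_{t+1}\le\E\|\overline v_{t+1}-w_*\|^2+\eta_t^2C$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
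Let $\Delta_t=\E\Phi_t-\epsilon^2/\mu^2$. The lemmas give
\[
\Delta_{t+1}\le(1-\eta_t\mu)\Delta_t+\eta_t^2C .
\]
We claim that $\Delta_t\le B/(t+\beta)$. This holds at $t=0$ by the choice of $B$. If it holds at $t$, then with $s=t+\beta\ge 8$,
\[
\Delta_{t+1}\le\Bigl(1-\frac2s\Bigr)\frac Bs+\frac B{s^2}=\frac{(s-1)B}{s^2}\le\frac B{s+1}.
\]
Taking $t=ER$ gives $\E\|w_{\rm out}-w_*\|^2\le\epsilon^2/\mu^2+B/(ER+\beta)$. Since $\|g^i_t-G^i_t\|\le2D$, we may replace $\epsilon$ by $\min\{\epsilon,2D\}$, whose square is at most $\min\{\epsilon^2,2\epsilon D\}$. This proves the second inequality in \eqref{eq:result}. The first is the upper bound in \eqref{eq:curv} for $\Lc$ at $y=w_*$, where $\nabla\Lc(w_*)=0$.
\end{proof}

\subsection{Proofs of Lemmas}\label{app:lemmas}

We recall the textbook contraction property of a gradient step (see, e.g., \cite[Eq.~(28)]{larsson}), with a proof for completeness.

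\begin{Fact}\label{fact}
If $f$ satisfies \eqref{eq:curv} and $0<\eta\le1/L$, then $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz, and $\nabla f$ is $L$-Lipschitz.
\end{Fact}

\begin{proof}
If $f$ is $C^2$, then $\mu I\preceq\nabla^2f\preceq LI$, so the Jacobians $I-\eta\nabla^2f$ and $\nabla^2 f$ have norms at most $1-\eta\mu$ and $L$. In general, convolve $f$ with a smooth, compactly supported probability density. This preserves \eqref{eq:curv}. As the support shrinks to $0$, the gradients converge pointwise to $\nabla f$, since a differentiable convex function has a continuous gradient.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $T^i(x)=x-\eta_t\nabla\Lc^i(x)$. We have $\eta_t\le1/L$ by \eqref{eq:rate}, and $\|v^i_{t+1}-T^i(w^i_t)\|\le\eta_t\epsilon$ by Assumption~\ref{as:eps}. Hence Fact~\ref{fact} gives
\begin{equation}\label{eq:key}
\|v^i_{t+1}-T^i(w_*)\|\le(1-\eta_t\mu)\|w^i_t-w_*\|+\eta_t\epsilon .
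\end{equation}
Since $\sum_ip^iT^i(w_*)=w_*-\eta_t\nabla\Lc(w_*)=w_*$, averaging over $i$ yields
\[
\|\overline v_{t+1}-w_*\|\le\sum_i(1-\eta_t\mu)\,p^i\,\|w^i_t-w_*\|+\eta_t\mu\cdot\frac\epsilon\mu .
\]
The weights $(1-\eta_t\mu)p^i$ and $\eta_t\mu$ are nonnegative and sum to $1$. Square both sides and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Suppose that step $t$ is the $k$-th of its round, $1\le k\le E$, and let $z$ be the common model at the start of that round. Each step $\tau\le t$ of the round has $\eta_\tau/\eta_t=1+\frac{t-\tau}{\tau+\beta}\le2$, because $\beta\ge E$. So $\|v^i_{t+1}-z\|\le2k\eta_tD$ by Assumption~\ref{as:D}. Since the mean minimizes the mean squared distance,
\[
\sigma^2:=\sum_ip^i\|v^i_{t+1}-\overline v_{t+1}\|^2\le\sum_ip^i\|v^i_{t+1}-z\|^2\le4k^2\eta_t^2D^2 .
\]
If $k<E$, the new models are the $v^i_{t+1}$, which have mean $\overline v_{t+1}$ and variance $\sigma^2$ under the weights $p^i$. If $k=E$, the new common model is the average of $K$ independent draws from this distribution, so it has the same mean and variance $\sigma^2/K$. Conditionally on the $v^i_{t+1}$, the bias--variance identity therefore gives
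\[
\E\bigl[\Phi_{t+1}\bigm|(v^i_{t+1})_{i\in U}\bigr]=\|\overline v_{t+1}-w_*\|^2+
\begin{cases}\sigma^2,&k\le E-1,\\ \sigma^2/K,&k=E.\end{cases}
\]
In both cases the last term is at most $\eta_t^2C$. Take expectations.
\end{proof}

This completes the proof. The last remark covers the wording of \cite[Theorem~5.1]{fedcore}, which does not list a gradient bound among its hypotheses.

\begin{Remark}[The gradient bound is automatic]\label{rem:D}
Qu et al.~\cite{qu} argue informally that the iterates of federated averaging stay bounded. Here this follows from \eqref{eq:key}, which does not use Assumption~\ref{as:D}. Let
\[
\zeta=\max_i\|\nabla\Lc^i(w_*)\|,\qquad \rho=\max\{\|w_0-w_*\|,\ (\epsilon+\zeta)/\mu\}.
\]
If $\|w^i_t-w_*\|\le\rho$, then $\|v^i_{t+1}-w_*\|\le(1-\eta_t\mu)\rho+\eta_t(\epsilon+\zeta)\le\rho$, and averaging preserves this bound. By induction and Fact~\ref{fact}, Assumption~\ref{as:D} holds, given $w_0$, with $D=L\rho+\zeta+\epsilon$. This $D$ does not depend on $R$, and $\E D^2<\infty$. Applying Theorem~\ref{thm:full} conditionally on $w_0$ and taking expectations gives
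\[
\E\bigl[\Lc(w_{\rm out})-\Lc(w_*)\bigr]\le \frac{L\epsilon^2}{2\mu^2}+\Oc(1/R)
\]
under Assumptions \ref{as:curv}, \ref{as:eps} and \ref{as:sample} alone.
\end{Remark}

\end{document}
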